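# The Minimax Training Time of Convex Vertical Federated Learning with Heterogeneous Optimizers and Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning, each party trains one block of a shared model. The parties differ in speed, and their blocks call for different optimizers. We determine the combined cost of these two kinds of heterogeneity for convex objectives in a block oracle model. Suppose that party $k$ takes time $t_k$ per step, and that the best optimizer for its block would need $n_k$ steps if the party trained alone. Let $n=\sum_k n_k$ and $t_{\min}=\min_k t_k$. We prove that the minimax training time is

$$\sum_k t_kn_k+n\sum_k\min\{t_k,\;t_{\min}n_k\},$$

up to logarithms and a polynomial in the number of parties. The upper bound allows each block an arbitrary, unknown modulus of smoothness. It rests on compressing block $k$, during training, to about $n_k$ coordinates. The lower bound holds for all randomized algorithms. For two parties, it shows that extra steps by the fast party give no worst-case speedup until the speed ratio exceeds the slow party's entire stand-alone step count.

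## I. Introduction

In Vertical Federated Learning (VFL), several parties hold different features of the same samples, and each trains its own block of a global model. One block may be small and badly conditioned, which suits a cutting-plane method. Another may be large and smooth, which suits momentum. A third may be large and nonsmooth. The parties also run at different speeds.

Castiglia, Wang, and Patterson [1] posed the problem of handling heterogeneous optimizers and heterogeneous speeds together. Their algorithm, Flex-VFL, lets each party run its own optimizer until a timeout, and they prove that it converges on smooth objectives. Their step-size condition divides out both the number of local steps and the optimizer's weights. The guarantee therefore leaves open how much a fast party, or a well-chosen optimizer, can shorten training.

We study two questions. *If each party could solve its own problem in $n_k$ steps, how long does the coupled problem take? When can fast parties make up for a straggler?* For convex objectives, both are answered by the quantity

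$$\mathsf T=\sum_{k=1}^K t_kn_k+n\sum_{k=1}^K\min\{t_k,\;t_{\min}n_k\}.\tag{1}$$

The first sum is the time the parties would spend alone. The second is the price of coupling them.

Our contributions are as follows.

1. We give an algorithm, Span-VFL, that trains in time $\tilde O(\mathsf T)$. It needs only $\tilde O(n_k)$ partial gradients from a straggler, whatever the regularity of its block and however hard the other blocks are.
2. We prove that every randomized algorithm needs time $\tilde\Omega(\mathsf T)$. Thus the parties cannot, in general, all work at their stand-alone pace.
3. We extend the algorithm to unknown, time-varying speeds, and show that smooth stragglers incur a smaller price.

Section II reviews related work and Section III gives the model. Section IV presents the algorithm, Section V the bounds, and Section VI the adaptive extension. Section VII concludes. Proofs are in the appendix.

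## II. Related Work

VFL algorithms have been analyzed with local steps [1], [2], asynchronous updates [3], a mixture of zeroth- and first-order optimizers [4], and saddle-point reformulations [5]. These works bound the performance of particular methods. Optimal time complexities under heterogeneous speeds are known for horizontally partitioned data [6], where every worker computes a gradient of the whole model.

When all blocks are smooth, each can be queried according to its own condition number. Accelerated coordinate descent achieves this [7], as do methods for min-min problems [8] and multiblock saddle-point problems [9]. A related guarantee holds for sums of low-dimensional nonsmooth functions with separate oracles [10]. Our lower bound shows that such separation fails for general coupled blocks.

The closest work on blocks of different types is by Gladin, Alkousa, and Gasnikov [11]. They run a cutting-plane method on a small block, with an accelerated method on a smooth block as its inner loop. Nesting multiplies step counts, so $K$ levels would cost the innermost party $\prod_k n_k$ steps. In (1), no product has more than two step counts, and at equal speeds the counts simply add. For quadratics, an additive trade-off between dimension and conditioning is known [12].

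Span-VFL borrows several tools:

- the center-of-gravity method [13], [14], and its combination with line search [15];
- the randomized residual test of adaptive range finders [16];
- redrawing a sketch whenever it changes a decision [17];
- finite differences at perturbed points [18].

The main new step is Lemma 1, which uses averaging to force each party's gradients close to a small subspace.

Our hard family is of the max-affine type used by Kerger [19] for optimization from function values; see also [20]. We claim nothing new for that setting. Here the algorithm also receives partial gradients, and the issue is the trade-off between parties. The auxiliary Proposition 1 adapts the constructions of [13], [21], [22].

## III. System Model and Problem Formulation

There are $K$ parties. Party $k$ owns $\theta_k\in\mathbb R^{d_k}$, and the global model is $\Theta=(\theta_1,\dots,\theta_K)$. After rescaling each block, the feasible set is

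$$\mathcal X=\{\Theta:\|\theta_k\|\le1\text{ for all }k\},$$

where $\|\cdot\|$ is the Euclidean norm. The objective $F$ is finite and convex on the whole space. Let $\Theta^*$ minimize it over $\mathcal X$, with value $F^*$. The goal is to output $\hat\Theta\in\mathcal X$ with $F(\hat\Theta)\le F^*+\epsilon$, with probability at least $0.9$.

Fix a subgradient $g(\Theta)=(g_1(\Theta),\dots,g_K(\Theta))$ at each point. A *step* of party $k$ takes a point $\Theta$ and a direction $\xi$, and returns

$$F(\Theta),\qquad g_k(\Theta),\qquad \langle g(\Theta),\xi\rangle .$$

The directional derivative is a convenience, and Section VI removes it. A step whose partial gradient is discarded is a *probe*. Any party can perform a probe.

A step of party $k$ takes time $t_k$. Parties work in parallel, and only steps are charged.

The regularity of block $k$ is described by its modulus of smoothness. For $h$ supported on that block, let

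$$\omega_k(h)=\sup_\Theta\,\{F(\Theta+h)+F(\Theta-h)-2F(\Theta)\}.$$

This function is even and convex, vanishes at zero, and satisfies $\omega_k(2h)\le4\omega_k(h)$. We call any function with these properties a *modulus*.

**Assumption 1 (Scale).** On $2\mathcal X$, we have $\sum_k\|g_k(\Theta)\|\le V$, where $V\ge\epsilon$.

**Assumption 2 (Stand-alone cost).** For each $k$, there are an integer $n_k\ge1$ and a subspace $E_k\subseteq\mathbb R^{d_k}$ of codimension at most $n_k$ such that

$$\omega_k(h)\le\epsilon/n_k\qquad\text{for all }h\in E_k\text{ with }\|h\|\le n_k^{-3/2}.\tag{2}$$

The algorithm knows $V$, $\epsilon$, and the $n_k$. It knows neither $\omega_k$ nor $E_k$. We write $n=\sum_kn_k$. The notation $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hides polynomials in $K$ and $\log(2nV/\epsilon)$, and no dependence on the dimensions.

Condition (2) recovers the familiar step counts, up to rounding and logarithms.

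| Block $k$ | Usual optimizer | Valid $n_k$ |
|---|---|---|
| Arbitrary | Cutting planes | $d_k$ |
| $M$-Lipschitz | Subgradient descent | $4M^2/\epsilon^2$ |
| $L$-smooth | Accelerated gradient | $\sqrt{L/\epsilon}$ |
| Hessian $\preceq A$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ | Conjugate gradient, for quadratics | $j+\sqrt{\lambda_{j+1}/\epsilon}$, any $j$ |

In fact, the existence of any optimizer for the block's smoothness class implies (2).

**Proposition 1.** *Let $\omega$ be a modulus bounded by $V$ on the unit ball. Suppose a randomized optimizer makes $N\ge1$ value-and-gradient queries and, for every $V$-Lipschitz convex function with modulus at most $\omega$, finds an $\epsilon$-minimizer over the unit ball with probability at least $0.9$. Then $\omega$ satisfies (2) with $n_k=O(N\log^2(2N))$.*

The converse, up to logarithms, is the case $K=1$ of Theorem 1 below. We may therefore read $n_k$ as the step count of the best optimizer for party $k$.

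## IV. Algorithm

In Span-VFL, party $k$ maintains an orthonormal basis for the span of a few of its past gradients. The server runs a cutting-plane method on the coefficients in these bases. The bases are incomplete, so a cut may be wrong, and the server imposes each cut as a penalty.

Training is divided into *runs*. A run has a level $\Gamma\ge\epsilon$ and aims to reduce the error from $2\Gamma$ to $\Gamma$. Its parameters, which we have not optimized, are

$$\Lambda=\log\frac{400V}{\epsilon},\qquad \beta=\lceil10^9K^2+30\Lambda\rceil,\qquad s_k=\beta n_k,\qquad s=\beta n,$$

$$R=\lceil15s\Lambda\rceil,\qquad p_k=\frac{s_k}{4R},\qquad \rho_k=6\Gamma\sqrt{n_k},\qquad q=\lceil4\log(400sR)\rceil.$$

Let $\mathcal C$ be the product of the unit balls of the spaces $\mathbb R^{s_k}$. Party $k$ has a $d_k\times s_k$ matrix $B_k$, initially zero, and $q$ independent standard Gaussian test vectors $\xi_{kj}\in\mathbb R^{d_k}$. Write $B$ for the block diagonal matrix formed by the $B_k$. The *residual* of a partial gradient $g_k$ is

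$$e_k=(I-B_kB_k^\top)g_k.$$

To *admit* $g_k$, party $k$ computes it, places $e_k/\|e_k\|$ in the first zero column of $B_k$ if $e_k\ne0$, and redraws its test vectors. The run stops and returns its current point if some party $k$ is asked for more than $s_k$ admissions.

Define the midpoint gap

$$\Delta(w,a)=F(w)+F(a)-2F\big(\tfrac{w+a}{2}\big).$$

**Algorithm 1: One run of Span-VFL**

*Input:* $z\in\mathcal X$ and $\Gamma$. Set $\Psi\equiv0$ on $\mathcal C$. For rounds $r=1,\dots,R$:

1. Let $u$ be the centroid of the density proportional to $e^{-\Psi}$ on $\mathcal C$. Set $v=Bu$.
2. Find $w$ on the segment $[z,v]$ with
$$F(w)\le F(z)+\Gamma/n,\qquad\langle g(w),v-w\rangle\ge0.\tag{3}$$
3. For each $k$, set the *anchor* $a_k$ to $w$ if $r=1$ or $\Delta(w,a_k)>4\Gamma/n_k$. Replace $z$ by the best of $z$, $w$, and the midpoints just evaluated.
4. For each $k$, with $g_k=g_k(w)$, obtain the *report*
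$$c_k=B_k^\top g_k,\qquad \hat e_k=\Big(\frac1q\sum_{j=1}^q\langle e_k,\xi_{kj}\rangle^2\Big)^{1/2}.$$
5. If $\hat e_k>5\rho_k$ for some parties, their tests *fire*. Each of them admits $g_k$, and the round ends.
6. Otherwise this is a *cut round*. With $c=(c_1,\dots,c_K)$, add to $\Psi$ the penalty
$$\psi_r(u')=\big(1+\langle c,u'-u\rangle/\Gamma\big)_+.$$
Each party then independently admits $g_k$ with probability $p_k$.

*Output:* $z$.

For line 2, take $w=v$ if $F(v)\le F(z)+\Gamma/n$. Otherwise bisect the segment, keeping a left endpoint of value at most $F(z)$ and a right endpoint of larger value. After $J=\lceil\log_2(2nV/\epsilon)\rceil$ bisections, let $w$ be the right endpoint. Assumption 1 gives the first part of (3). Since $F(w)>F(z)$, convexity gives $\langle g(w),w-z\rangle>0$, and hence the second part.

The full algorithm starts at $z=0$. With $I=\lceil\log_2(V/\epsilon)\rceil$, it visits the levels $\Gamma=2^I\epsilon,2^{I-1}\epsilon,\dots,\epsilon$. At each level it performs $\lceil\log_{10}(10(I+1))\rceil$ consecutive runs.

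*Cost of a report.* Party $k$ can compute its report in one step. The fastest party can compute the same report with $s_k+q$ probes, along the columns of $B_k$ and the vectors $(I-B_kB_k^\top)\xi_{kj}$. We use whichever is quicker.

*Embeddings.* Over all runs, the points and directions used in block $k$ span only $\tilde O(n_k)$ dimensions. With a linear feature extractor, party $k$ therefore computes only $\tilde O(n_k)$ embeddings of its dataset. Every other embedding that is needed is a linear combination of these.

## V. Analysis

If two points of similar value have very different gradients along $E_k$, their midpoint is substantially better than both. This cannot happen often, which gives the following lemma.

**Lemma 1.** *Suppose a run starts with $F(z)-F^*\le2\Gamma$. For each $k$, all the partial gradients $g_k(w)$ of the run lie within distance $\rho_k$ of one subspace of dimension at most $5n_k$.*

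The dimension depends only on $n_k$, although the run has more than $n$ rounds and all blocks keep moving. The test in line 5 finds the large components of the gradients. The sampling in line 6 makes the remaining components nearly orthogonal to the optimum, on average.

**Lemma 2.** *A run that starts with $F(z)-F^*\le2\Gamma$ ends with $F(z)-F^*\le\Gamma$ with probability at least $0.9$.*

We now state the main results.

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, Span-VFL finds an $\epsilon$-minimizer with probability at least $0.9$. It uses $\tilde O(n)$ rounds and $\tilde O(n_k)$ admissions by party $k$. Its running time is $\tilde O(\mathsf T)$.*

**Theorem 2 (Lower bound).** *Fix any $n_1,\dots,n_K$ and $t_1,\dots,t_K$, and let $V\ge10^5n\epsilon$. Suppose a randomized algorithm stops by time $T$ and succeeds with probability at least $0.9$ on every instance, of any dimensions, that satisfies Assumptions 1 and 2. Then, for a universal constant $c>0$,*

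$$T\ge\frac{c\,\mathsf T}{K^3\log(2n)}.$$

*This holds even if the subspaces $E_k$ are known.*

**Effect of heterogeneous optimizers.** With a common step time $t$, the training time is $\tilde\Theta(t\sum_kn_k)$. Blocks that need entirely different optimizers can be coupled arbitrarily, and their costs add.

**Effect of heterogeneous speeds.** The minimum in (1) divides the parties into two groups. If $t_k/t_{\min}\le n_k$, it is optimal to wait for party $k$ in every round. Otherwise, it is optimal to call party $k$ only $\tilde O(n_k)$ times and let the fastest party compute its reports.

**Corollary 1.** *Let $K=2$ and $n_1\ge n_2$, with $V\ge10^5n\epsilon$. Suppose party 1 completes $\tau\ge1$ steps during one step of party 2. Measured in steps of party 2, the minimax time is*

$$\tilde\Theta\big(n_2+n_1\min\{1,\,n_2/\tau\}\big).$$

For $\tau\le n_2$, extra steps give no speedup beyond logarithms. For $n_2\le\tau\le n_1$, the time falls in proportion to $1/\tau$. For $\tau\ge n_1$, it equals the straggler's stand-alone time.

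## VI. Adaptive Extension

The iterates do not depend on who computes a report, so the speeds need not be known. Assume that a step can be interrupted. For each report, party $k$ starts its step while the other parties work through the probes. Completion of the probes acts as party $k$'s timeout. Each probe goes to all available parties, and the first answer is used.

A smooth party can also reuse stale reports. Suppose $\omega_k(h)\le L_k\|h\|^2$ for a known $L_k\in(0,\infty]$, and set $n_k'=\lceil2\cdot10^6K^2L_k/\epsilon\rceil$. If $n_k'\le n$, maintain a second anchor $a_k'$ by line 3, with $n_k'$ in place of $n_k$. In lines 4–6, use $g_k(a_k')$ in place of $g_k(w)$. Recompute the report only after this anchor changes or party $k$ makes an admission.

**Theorem 3.** *With these changes, Span-VFL succeeds with probability at least $0.9$ under arbitrary time-varying speeds. If every step of party $k$ takes at most $t_k$, its running time is*

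$$\tilde O\Big(\sum_kt_kn_k+\sum_k\min\{n,\lceil L_k/\epsilon\rceil\}\,\min\{t_k,t_{\min}n_k\}\Big).$$

For example, let the fastest party be arbitrary, and let every other party be smooth with $n_k=\lceil\sqrt{L_k/\epsilon}\rceil\le n^{1/3}$. Then the time is $\tilde O(\sum_kt_kn_k)$.

Finally, directional derivatives can be replaced by loss values.

**Proposition 2.** *Theorems 1 and 2 remain true, with a modified algorithm, if a step of party $k$ returns only $F(\Theta)$ and $g_k(\Theta)$.*

## VII. Conclusion

We determined the minimax time of convex VFL from the parties' speeds and stand-alone step counts. Differences between optimizers cost only their sum. Differences in speed can be exploited only beyond a threshold set by the straggler's own difficulty.

The results concern exact oracles and Euclidean balls, and do not charge for the server's computation. They are tight up to logarithms and a polynomial in $K$. The second term of (1) is a worst case over blocks with the given step counts, and its proof uses a nondifferentiable instance. We have not determined the optimal time for each particular tuple of moduli, or for stochastic or nonconvex objectives.

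## Appendix

### A. Proof of Lemma 1

Fix $k$, and let $a^1,\dots,a^A$ be its successive anchors. Let $f_j$ be the value of $F(z)$ at the start of the round in which $a^j$ is set. Since $F(z)$ never increases, (3) shows that both $F(a^j)$ and $F(a^{j+1})$ are at most $f_j+\Gamma/n_k$. Their midpoint gap exceeds $4\Gamma/n_k$, so their midpoint has value below $f_j-\Gamma/n_k$. Hence

$$f_{j+2}<f_j-\Gamma/n_k\qquad\text{whenever }j+2\le A.$$

All $f_j$ lie in $[F^*,F^*+2\Gamma]$, so $A\le4n_k$.

For $h$ in block $k$, the definition of $\omega_k$ and the bound $F(\Theta-h)\ge F(\Theta)-\langle g_k(\Theta),h\rangle$ give

$$F(\Theta+h)\le F(\Theta)+\langle g_k(\Theta),h\rangle+\omega_k(h).$$

Apply this to both terms on the right of $2F(\frac{w+a}2)\le F(w-h)+F(a+h)$. We obtain

$$\langle g_k(w)-g_k(a),h\rangle\le\Delta(w,a)+2\omega_k(h).\tag{4}$$

After line 3, we always have $\Delta(w,a_k)\le4\Gamma/n_k$. By (2) and $\epsilon\le\Gamma$, the right side of (4) is then at most $6\Gamma/n_k$ for all $h\in E_k$ with $\|h\|\le n_k^{-3/2}$. So the projection of $g_k(w)-g_k(a_k)$ onto $E_k$ has norm at most $\rho_k$. The required subspace is

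$$E_k^\perp+\operatorname{span}\{g_k(a^1),\dots,g_k(a^A)\}.\qquad\blacksquare$$

### B. Proofs of Lemma 2 and Theorem 1

We leave slack in (5) and (7) for use in Appendix D.

**The tests are accurate.** For a fixed residual, chi-squared tail bounds give $\|e_k\|/2\le\hat e_k\le2\|e_k\|$ except with probability $2e^{-q/4}$.

Consider one draw of party $k$'s test vectors, and condition on all other randomness. Until that party's next admission, the run agrees with the run in which its tests from this draw are declared not to fire. The latter run does not depend on the draw. Hence the residuals tested with this draw belong to a list of at most $R$ vectors fixed by the conditioning.

There are at most $s+K\le2s$ draws. Except with probability $4sRe^{-q/4}\le0.01$, every test therefore satisfies

$$\|e_k\|>2\rho_k\ \text{ if it fires},\qquad\|e_k\|\le12\rho_k\ \text{ otherwise}.\tag{5}$$

**The run is not stopped.** Assume (5), and suppose party $k$'s test fires $m\ge1$ times. Then $\rho_k<V$. Each of the $m$ gradients is farther than $2\rho_k$ from the span of its predecessors. They thus span a parallelepiped of volume at least $(2\rho_k)^m$.

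Scale the subspace of Lemma 1 by $\rho_k/V$, leaving its orthogonal complement fixed. This multiplies every $m$-dimensional volume by at least $(\rho_k/V)^{5n_k}$. It maps each gradient to a vector of norm at most $\sqrt2\rho_k$. Hadamard's inequality gives

$$(2\rho_k)^m(\rho_k/V)^{5n_k}\le(\sqrt2\rho_k)^m.$$

Thus $m\le10n_k\log_2(V/\rho_k)\le15n_k\Lambda\le s_k/2$.

The number of admissions in line 6 is dominated by a binomial variable of mean $s_k/4$. It exceeds $s_k/2$ with probability at most $e^{-s_k/12}$. These probabilities sum to less than $0.01$. Outside these events, all $R$ rounds take place, and at least $R-s$ of them are cut rounds.

**The residuals are nearly orthogonal to the optimum.** Let $Y_k^r=|\langle e_k,\theta_k^*\rangle|$ if round $r$ is a cut round with $\|e_k\|\le12\rho_k$, and let $Y_k^r=0$ otherwise.

The squared norm of the projection of $\theta_k^*$ onto the span of the admitted gradients is at most one. For this argument, include an admission that stops the run. In a cut round, with conditional probability $p_k$, this squared norm increases by at least $(Y_k^r)^2/(12\rho_k)^2$. Therefore

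$$\mathbb E\sum_r(Y_k^r)^2\le(12\rho_k)^2/p_k.$$

By Cauchy–Schwarz,

$$\mathbb E\sum_{k,r}Y_k^r\le\sum_k12\rho_k\sqrt{R/p_k}=\frac{144K\Gamma R}{\sqrt\beta}\le\frac{\Gamma R}{200}.$$

Except with probability $0.05$, we then have

$$\sum_{k,r}Y_k^r\le\Gamma R/10.\tag{6}$$

**The run succeeds.** Assume all the good events above. Suppose, for a contradiction, that the final value of $F(z)$ exceeds $F^*+\Gamma$. Then so does every $F(w)$. By (3) and convexity,

$$\langle g(w),\Theta^*-v\rangle\le\langle g(w),\Theta^*-w\rangle<-\Gamma.$$

Let $\bar B$ be the final matrix, and put $u^*=\bar B^\top\Theta^*\in\mathcal C$. Columns never change once filled, so $Bu^*=BB^\top\Theta^*$ in every round. Consequently,

$$\langle c,u^*-u\rangle=\langle g(w),\Theta^*-v\rangle-\sum_k\langle e_k,\theta_k^*\rangle.$$

Also, $\psi_r\le1+2V/\Gamma$ on $\mathcal C$. In each cut round it follows that

$$\psi_r(u^*)\le\frac1{100}+\frac1\Gamma\sum_kY_k^r,\qquad\max_{\mathcal C}\psi_r\le\frac{4V}{\epsilon}.\tag{7}$$

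Let $Z$ be the average of $e^{-\Psi}$ over $\mathcal C$ at the end of the run. By (6), (7), and convexity, $\Psi\le0.12R$ on the set $(1-e^{-\Lambda})u^*+e^{-\Lambda}\mathcal C$. Hence

$$Z\ge\exp(-s\Lambda-0.12R).$$

For an upper bound, we use Grünbaum's inequality for log-concave distributions: every closed halfspace containing the centroid has probability at least $1/e$ [14]. Each new penalty is at least one on such a halfspace. Each cut round therefore multiplies the average of $e^{-\Psi}$ by at most $1-e^{-1}(1-e^{-1})<e^{-1/5}$. So

$$Z\le\exp(-(R-s)/5).$$

Together, these bounds give $0.08R\le s(\Lambda+0.2)$. This contradicts $R\ge15s\Lambda$ and $\Lambda>1$. The total failure probability is at most $0.07$, which proves Lemma 2. $\blacksquare$

**Proof of Theorem 1.** Initially $F(0)-F^*\le V$, and no run increases $F(z)$. By Lemma 2, if the previous level succeeded, the current level fails with probability at most $1/(10(I+1))$. A union bound proves correctness.

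A run uses $O(R(J+K))$ probes in lines 2 and 3, at most $R$ reports per party, and at most $s_k$ admissions by party $k$. Its time is

$$O\Big(R(J+K)t_{\min}+R\sum_k\min\{t_k,(s_k+q)t_{\min}\}+\sum_ks_kt_k\Big)=\tilde O(\mathsf T).$$

There are $\tilde O(1)$ runs. $\blacksquare$

### C. Proof of Theorem 2

Let $W$ be an $\ell\times m$ matrix of independent standard Gaussians. Write $w_1,\dots,w_\ell$ for its rows and $\bar w$ for their average.

**Lemma 3.** *Consider a deterministic algorithm whose queries consist of $b\in\mathbb R^\ell$, $y\in\mathbb R^m$, and a list of linear functionals on $\mathbb R^m$ that includes $\langle\cdot,y\rangle$. The answer is the least index $i$ maximizing $b_i+\langle w_i,y\rangle$, together with the values of these functionals at $w_i$. Suppose the algorithm uses at most $N$ queries and $Q$ functionals in total. Then its transcript $\mathcal H$ satisfies*

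$$\mathbb E\,\big\|\mathbb E[\bar w\mid\mathcal H]\big\|^2\le\frac{4N\log\ell+2Q+2}{\ell^2}.$$

*Proof.* The rows are conditionally independent given the transcript. To see this by induction, condition on the past, so that the next query is fixed. An answer with index $i$ specifies measurements of $w_i$, and these determine the maximum value. The remaining information is one inequality for each other row, comparing its piece with that value. Conditioning on this answer preserves the product form.

Let $M=\mathbb E[W\mid\mathcal H]$, with rows $M_i$. For $i\ne j$, conditional independence gives $\mathbb E\langle M_i,M_j\rangle=\mathbb E\langle w_i,w_j\rangle=0$. The quantity to be bounded is therefore $\mathbb E\|M\|_F^2/\ell^2$.

Put $U=M/\|M\|_F$, with $U=0$ if $M=0$. This is a function of the transcript. Conditional Jensen's inequality gives

$$\mathbb E\|M\|_F^2\le\mathbb E\langle U,W\rangle^2.$$

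For each $\mathbf i\in\{1,\dots,\ell\}^N$, simulate the algorithm by returning the indices in $\mathbf i$, whether correct or not, with the true measurements of those rows. Stop if a budget would be exceeded. Let $U_{\mathbf i}$ be the resulting value of $U$, defined arbitrarily with norm at most one on impossible transcripts.

This simulation only takes adaptive linear measurements of $W$. Append $\langle U_{\mathbf i},W\rangle$ as a last measurement, and orthonormalize the measurement directions in order. By rotational invariance, the resulting coefficients are independent standard Gaussians. After padding, we get $\langle U_{\mathbf i},W\rangle^2\le X_{\mathbf i}$, where $X_{\mathbf i}\sim\chi^2_{Q+1}$.

The true execution is one of these simulations. Since $\mathbb Ee^{X_{\mathbf i}/4}=2^{(Q+1)/2}$,

$$\mathbb E\langle U,W\rangle^2\le\mathbb E\max_{\mathbf i}X_{\mathbf i}\le4\log\big(\ell^N2^{(Q+1)/2}\big)\le4N\log\ell+2Q+2.\qquad\blacksquare$$

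**The hard family.** For $x\in\mathbb R^\ell$ with coordinate average $\bar x$, and $y\in\mathbb R^m$, define

$$f(x,y)=\max_{i\le\ell}\{\kappa(x_i-\bar x)+\langle w_i,y\rangle\},\qquad\kappa=1000\sqrt{\ell m}.$$

The subgradient is that of the least maximizing piece. Let $\sigma=\sqrt{m/\ell}$ and $F=50\epsilon f/\sigma$. Party $k$ owns $y$, and $x$ belongs either to party $k$ or to one other party. The remaining blocks do not affect $F$.

We will use a good event of probability at least $0.99$ on which Assumption 2 holds and $\|W\|_F\le10\sqrt{\ell m}$. Assumption 1 then holds whenever $\ell\le n$.

Averaging the pieces gives $f(x,y)\ge\langle\bar w,y\rangle$. At $y=-\bar w/\|\bar w\|$ and $x=-Wy/\kappa$, all pieces equal $-\|\bar w\|$. On the good event, $\|x\|\le0.01$. Scaling this point into $\mathcal X$ shows that $\min_{\mathcal X}f\le-0.9999\|\bar w\|$.

Let $\hat y$ be the $y$-part of the output, so that $\|\hat y\|\le1$. Except on an event of probability at most $0.11$,

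$$-\langle\bar w,\hat y\rangle\ge0.9999\|\bar w\|-\sigma/50.$$

On that event, the left side is still at least $-\|\bar w\|$. We have $\mathbb E\|\bar w\|^2=\sigma^2$ and $\mathbb E\|\bar w\|\ge\sqrt{2/\pi}\,\sigma$. Cauchy–Schwarz gives

$$\mathbb E[-\langle\bar w,\hat y\rangle]\ge\big(0.9999\sqrt{2/\pi}-0.02-2\sqrt{0.11}\big)\sigma>\sigma/10.\tag{8}$$

Order the steps by completion time. There are at most $N=\lfloor KT/t_{\min}\rfloor$ of them, and (8) forces $N\ge1$. At most $T/t_k$ belong to party $k$.

Each step can be answered by a query of Lemma 3 with two functionals, plus $m$ more if party $k$ takes it. In particular, the gradient in $x$ is determined by the index. Apply Lemma 3 for each value of the algorithm's random seed. Since $\hat y$ is then a function of the transcript, (8) implies

$$\frac{KT}{t_{\min}}(4\log\ell+6)+\frac{2mT}{t_k}\ge\frac{\ell m}{100}.\tag{9}$$

**The first term of (1).** Give both $x$ and $y$ to party $k$. Let $\ell=\max\{1,\lfloor n_k/40000\rfloor\}$ and let $m$ be large. The good event is $\max_i\|w_i\|\le2\sqrt m$.

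If $\ell=1$, then $F$ is linear and (2) is immediate. Otherwise take $E_k=\{x=0\}$. On this subspace,

$$\omega_k(h)\le200\epsilon\sqrt\ell\,\|h\|\le\epsilon\sqrt{n_k}\,\|h\|,$$

which gives (2). Letting $m\to\infty$ in (9) yields $T=\Omega(t_kn_k)$.

**The second term of (1).** Let party $j$ have the largest step count, so that $n_j\ge n/K$. For $k\ne j$, give $x$ to party $j$, and take $\ell=n_j$ and $m=n_k$. Condition (2) holds with $E_j=\{0\}$ and $E_k=\{0\}$. The good event is $\|W\|_F\le10\sqrt{\ell m}$, which has probability at least $0.99$ by Markov's inequality. Then (9) gives

$$T=\Omega\Big(\frac{n\min\{t_k,t_{\min}n_k\}}{K^2\log(2n)}\Big).$$

For $k=j$, this already follows from $T=\Omega(t_jn_j)$. Averaging the $2K$ bounds proves the theorem. $\blacksquare$

### D. Proofs of Theorem 3 and Proposition 2

**Theorem 3.** Timing does not affect the iterates. A probe takes at most $t_{\min}$, and a report takes at most $\min\{t_k,(s_k+q)t_{\min}\}$.

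Consider a party with $n_k'\le n$. The counting argument of Appendix A shows that its second anchor is set at most $4n_k'$ times. It therefore needs at most $4n_k'+s_k$ reports per run.

In (4), take $a=a_k'$ and $h=(g_k(w)-g_k(a_k'))/(4L_k)$. This gives

$$\|g_k(w)-g_k(a_k')\|^2\le8L_k\Delta(w,a_k')\le\frac{32L_k\Gamma}{n_k'}\le\Big(\frac{\Gamma}{200K}\Big)^2.$$

The stale gradients are earlier gradients of the same run, so Lemma 1 covers them. Substituting them changes $\langle g(w),\Theta^*-v\rangle$ by at most $\Gamma/100$, and changes $\sum_k\|g_k\|$ by at most $\Gamma/200$. Thus (7) still holds, with residuals formed from the stale gradients. The rest of Appendix B is unchanged. Summing the costs gives the stated time. $\blacksquare$

**Proposition 2.** The lower bound is immediate, since the oracle is weaker.

For the upper bound, draw fresh test vectors in every round. In line 1, set $v=(1-\varrho)Bu+\varrho\zeta$, where $\varrho=\epsilon/(400V)$ and $\zeta$ is independent and uniform on $\mathcal X$. This changes $\langle g(w),v\rangle$ from $\langle g(w),Bu\rangle$ by at most $\epsilon/200$.

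For a unit vector $\xi$ in block $k$ and $0<\eta\le1$, replace the derivative along $\xi$ by $G(w)/\eta$, where $G(w)=F(w+\eta\xi)-F(w)$. Other directions are handled by rescaling. By convexity, the error lies between $0$ and

$$\big(G(w)-G(w-\eta\xi)\big)/\eta.$$

The line search returns $w=z+\lambda(v-z)$ for one of $2^J$ values $\lambda\ge2^{-J}$. For a fixed $\lambda$, and given the past and the test vectors, this point is uniform on a translate of $\lambda\varrho\mathcal X$. Shifting it by $\eta\xi$ changes its law by at most $d_k\eta/(\lambda\varrho)$ in total variation. Since $|G|\le V\eta$, the expected error, summed over all $\lambda$, is at most $2\cdot4^JVd_k\eta/\varrho$.

Choose $\eta$ small enough, depending only on the known parameters. By Markov's inequality, with probability at least $0.99$, the following holds in every round: the errors in the $c_k$ have total norm at most $\epsilon/400$, and each $\hat e_k$ has error at most $\rho_k$. Then (5) and (7) remain valid, and a run fails with probability at most $0.08$. $\blacksquare$

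### E. Proof of Proposition 1

In this appendix, let $n=2000N$ and $r=n^{-3/2}$. Define

$$\delta=\min_{\operatorname{codim}E\le n}\ \max_{h\in E,\ \|h\|\le r}\omega(h).$$

We show that $n\delta\le160\epsilon\log n$. This suffices. Indeed, on the minimizing subspace, convexity gives $n'\omega(h)\le\sqrt{n/n'}\,n\delta$ whenever $n'\ge n$ and $\|h\|\le n'^{-3/2}$. We may assume $\delta>0$.

**Choosing directions.** Let $|\cdot|_\omega$ be the seminorm whose unit ball is $\{\omega\le\delta\}$. Convexity gives $\omega(h)\ge\delta|h|_\omega$ when $|h|_\omega\ge1$. For smaller $h$, double $h$ until its seminorm lies in $[1,2)$ and use $\omega(2h)\le4\omega(h)$. In both cases,

$$\omega(h)\ge\tfrac\delta2\min\{|h|_\omega,|h|_\omega^2\}.\tag{10}$$

Let $P=\{\phi:\langle\phi,h\rangle\le|h|_\omega\text{ for all }h\}$. Its elements have norm at most $V/\delta$. Every subspace of codimension at most $n$ contains an $h$ with $\|h\|\le r$ and $|h|_\omega\ge1$. So for every subspace of dimension at most $n$, some element of $P$ is at distance at least $1/r$ from it.

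Choose $\phi_1,\dots,\phi_n\in P$ spanning a parallelepiped of maximum volume. Each is at distance at least $1/r$ from the span of the others. The dual basis $b_1,\dots,b_n$ in their span therefore satisfies $\|b_i\|\le r$.

**Smoothing.** Let $p=1+1/\log n$, and define

$$S(a)=\max\Big\{\langle\lambda,a\rangle-\tfrac12\|\lambda\|_p^2:\ \lambda\ge0,\ \textstyle\sum_i\lambda_i=1\Big\}.$$

Then $\max_ia_i-\frac12\le S(a)\le\max_ia_i$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$ [23], and hence $1/(e^2\log n)$-strongly convex in $\ell_1$. By duality, and because $S$ is $1$-Lipschitz in $\ell_\infty$,

$$S(a+h)+S(a-h)-2S(a)\le8\log n\cdot\min\{\|h\|_\infty,\|h\|_\infty^2\}.\tag{11}$$

The partial derivatives of $\frac12\|\lambda\|_p^2$ lie in $[0,1]$ on the simplex. The optimality conditions thus force $\lambda_i=0$ whenever $a_i<\max_ja_j-1$. Such coordinates affect neither $S$ nor its gradient.

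Take independent uniform signs $\sigma_i$ and independent exponential offsets $o_i$ of mean $n/40$. Set

$$f(x)=\alpha S(a(x)),\qquad a_i(x)=\sigma_i\langle\phi_i,x\rangle-o_i,\qquad\alpha=\frac{\delta}{16\log n}.$$

This function is $V$-Lipschitz, and by (10) and (11) its modulus is at most $\omega$. The point $x^*=-\frac n4\sum_i\sigma_ib_i$ satisfies $f(x^*)\le-\alpha n/4$ and $\mathbb E\|x^*\|^2\le1/16$. It is therefore feasible with probability at least $15/16$.

**Information per query.** Fix the optimizer's seed. At a query $x$, call $i$ *aligned* if $\sigma_i$ is the sign of $\langle\phi_i,x\rangle$, counting zero as positive. Give $i$ the key $|\langle\phi_i,x\rangle|-o_i$. The key is at least $a_i(x)$, with equality if $i$ is aligned.

Lower a threshold from $+\infty$, and reveal each hidden pair $(\sigma_i,o_i)$ when the threshold reaches its key. Stop one unit below the first aligned index revealed in this query, or when no index is hidden. Every index still hidden has $a_i(x)<\max_ja_j(x)-1$, so the revealed pairs determine the answer.

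By memorylessness, the hidden pairs remain independent. Each has a uniform sign and, independently, an offset equal to a known constant plus an exponential of mean $n/40$. In expectation, a query reveals at most two indices up to the first aligned one, and at most $40$ afterwards.

By Markov's inequality, fewer than $n/4$ indices are ever revealed, except with probability $168N/n=0.084$. Likewise, fewer than $n/4$ offsets exceed $n/10$, except with probability $4e^{-4}<0.074$. Outside these events, at least $n/2$ hidden indices have $o_i\le n/10$. One of them is aligned at the output $\hat x$, except with probability $2^{-n/2}$. In that case $f(\hat x)\ge-\alpha(n/10+1/2)$.

With probability above $3/4$, the error is thus at least $\alpha n/10$. Hence $\epsilon\ge n\delta/(160\log n)$. $\blacksquare$
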